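# A short proof of consistency for the robust nearest shrunken centroids classifier

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust nearest shrunken centroids classifier (RNSC) of Ren and Mai selects variables in high dimensions when only four moments exist. We give a short, self-contained proof of their variable selection theorem at full strength. It consists of one Chernoff bound and a deterministic argument about soft thresholding. The same two steps lead to short proofs for prediction, where the published statements need some correction. We recover the published bound for Gaussian data, with its necessary dependence on class separation made explicit. The general prediction theorem is false as printed. We give a counterexample and prove the theorem, with a better rate, under a margin condition.

**MSC2020 subject classifications:** Primary 62H30; secondary 62F35.

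**Keywords and phrases:** Heavy tails, Huber loss, margin condition, nearest shrunken centroids, variable selection.

## 1. Introduction

The nearest shrunken centroids classifier (NSC, [12]) pulls each class mean towards the overall mean and discards the variables on which the shrunken means agree. Sample means are unreliable under heavy tails, so Ren and Mai [11] introduced RNSC, which uses the Huber loss [5] for both estimation and scoring. Their central result, Theorem 1 of [11], states that RNSC selects exactly the important variables under a fourth moment bound, with $\log p=o(n)$. Their two prediction theorems are built on it.

The published proof of the selection theorem, which is the only one we know, uses six lemmas and three quoted propositions. The concentration of the Huber estimator is imported from [3]. Our proof uses two short lemmas, one of which proves that concentration. It relies only on the inequalities of Markov, Chebyshev and Hoeffding. Three observations account for the saving.

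1. The class indicator can be placed inside the Chernoff bound, so there is no conditioning on the labels.
2. The pooled mean and variance are convex combinations of within-class estimates. They inherit the accuracy of those estimates whatever the weights are.
3. Soft thresholding moves a number by at most the threshold. This replaces the case analysis of the largest and smallest centroids in Lemma 7 of [11].

We also center the Huber estimator at its population value instead of the mean. Its bias is the same in every class and cancels when classes are compared. This covers the entire asymptotic tuning range in [11], including the part where the bias may exceed the threshold.

Variable selection is therefore proved with no added assumption. For prediction, the printed statements cannot all be proved. Theorem 2 of [11] fails in a two-dimensional Gaussian example. Theorem 3 of [11] needs its constant to depend on the class separation, and its asymptotic part needs a restriction on the tuning parameters. We prove corrected versions and show why corrections are needed.

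Several ingredients come from earlier work. Locating an M-estimator by the sign of its monotone score goes back to [5], and was combined with exponential moments in [1, 3]. Mathieu [10] proves concentration around the population Huber location and bounds the bias separately; our Lemma 1 is a variant of those results. That Huber bias affects only the intercept is known in regression [13]. Selection by thresholding coordinatewise estimates is standard [2], and [7] studies NSC after a marginal transformation. Margin conditions come from [9]. Our Gaussian argument keeps the split into a small-margin event and a large-error event used in [8, 11], and a related reduction to pairs of classes appears in [6].

Section 2 recalls the classifier, Section 3 states the results, and Section 4 discusses them. Appendix A contains the proofs and Appendix B the counterexamples.

## 2. Methodology

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)\in\{1,\dots,K\}\times\mathbb R^p$, with $K\ge2$ fixed and $p\ge2$. Write $\pi_k=\Pr(Y=k)$, $\mathcal C_k=\{i:Y_i=k\}$, $n_k=|\mathcal C_k|$ and $\hat\pi_k=n_k/n$. The Huber loss and half its derivative are

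$$
f_h(z)=\begin{cases}z^2,&|z|\le h,\\ 2h|z|-h^2,&|z|>h,\end{cases}
\qquad \psi_h(z)=\operatorname{sign}(z)\min(|z|,h).
$$

RNSC has three positive tuning parameters $H,\Lambda,h$. It first computes

$$
\tilde X_{jk}\in\arg\min_\alpha\sum_{i\in\mathcal C_k}f_H(X_{ij}-\alpha),\qquad
\tilde Q_{jk}\in\arg\min_\alpha\sum_{i\in\mathcal C_k}f_H(X_{ij}^2-\alpha),
$$

and pools them as

$$
\tilde X_j=\sum_k\hat\pi_k\tilde X_{jk},\qquad 
\tilde S_j^2=\sum_k\hat\pi_k(\tilde Q_{jk}-\tilde X_{jk}^2).
$$

With thresholds $\theta_{jk}=\Lambda\tilde S_j\sqrt{1/n_k-1/n}$, the shrunken centroids, denoted $\hat X'_{\cdot jk}$ in [11], are

$$
\hat\mu_{jk}=\tilde X_j+\operatorname{sign}(\tilde X_{jk}-\tilde X_j)\big(|\tilde X_{jk}-\tilde X_j|-\theta_{jk}\big)_+ .
$$

The selected set $\hat{\mathcal D}$ consists of the $j$ for which $\hat\mu_{j1},\dots,\hat\mu_{jK}$ are not all equal. The classifier is

$$
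\hat\delta_h(\mathbf x)=\arg\min_k\hat\rho_k(\mathbf x),\qquad
\hat\rho_k(\mathbf x)=\sum_{j=1}^pf_h\Big(\frac{x_j-\hat\mu_{jk}}{\tilde S_j}\Big)-2\log\hat\pi_k, \tag{1}
$$

with ties going to the smallest index. Empty classes and nonpositive $\tilde S_j^2$ may be handled in any way, since neither occurs on the event used in the proofs.

## 3. Theoretical results

We work in the model of [11]. Given $Y=k$, we have $\mathbf X=\boldsymbol\mu_k+\boldsymbol\varepsilon$, where $\varepsilon_j$ has mean zero, variance $\sigma_j^2$, and a law that does not depend on $k$. The coordinates may be dependent. For all $j$ and $k$ we assume:

- **(A1)** $|\mu_{jk}|\le\zeta$.
- **(A2)** $0<u\le\sigma_j\le U$.
- **(A3)** $\pi_k\ge c_1>0$.
- **(A5)** $\mathrm E\varepsilon_j^4\le\kappa^2$.

The labels follow [11]. The bounded density assumption (A4) made there is not needed.

Let $\mathcal D$ be the set of $j$ for which $\mu_{j1},\dots,\mu_{jK}$ are not all equal, and let $q=|\mathcal D|\ge1$. Let $N_0$ be the smallest nonzero value of $|\mu_{jk}-\mu_{jl}|$. Our bounds involve

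$$
\lambda=\frac{\Lambda}{\sqrt n},\qquad r=\lambda+\frac1H,\qquad \tau=n\min\Big(\lambda^2,\frac\lambda H\Big).
$$

The positive constants $r_0,c,C$ depend only on $K,\zeta,u,U,c_1,\kappa$ unless stated otherwise. The values of $c$ and $C$ may change between occurrences.

Ren and Mai express their tuning through a number $\epsilon>0$ and

$$
H=v^2/\epsilon,\qquad v\ge\max(U,\kappa),\qquad m_0=\sqrt{C_0/n},\qquad 0<w\le u-C\epsilon. \tag{2}
$$

Whenever we use (2), constants may also depend on the constant $C_0$ and on a lower bound for $w$, as they do in the proof of Lemma 7 of [11]. We do not need their other upper bounds on $\epsilon$.

We begin with variable selection.

**Theorem 1.** *Assume (A1)–(A3) and (A5).*

1. *If $r\le r_0$ and $\lambda\le cN_0$, then*
$$\Pr(\hat{\mathcal D}=\mathcal D)\ge1-Cpe^{-c\tau}.\tag{3}$$
*In particular, if (2) holds and $\frac{8\epsilon}{m_0w}\le\Lambda\le\frac{N_0-8\epsilon}{Cm_0w}$, then*
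$$\Pr(\hat{\mathcal D}=\mathcal D)\ge1-Cp\exp(-cn\epsilon^2/v^2).\tag{4}$$
2. *If $\sqrt{\log p}\ll\Lambda\ll N_0\sqrt n$ and $1\ll H\ll\sqrt{n/\log p}$, then $\Pr(\hat{\mathcal D}=\mathcal D)\to1$.*

Inequality (4) and part 2 contain the two parts of Theorem 1 of [11]. The tuning in (4) forces $\lambda\ge c/H$, whereas part 2 allows $\lambda\ll1/H$. This is why we prove the more general bound (3).

We turn to prediction at an independent observation $(Y_*,\mathbf X_*)$. Define $\rho_k$ and $\delta_h$ by (1) with the true parameters $\mu_{jk},\sigma_j,\pi_k$, and put

$$R_h=\Pr\{\hat\delta_h(\mathbf X_*)\ne\delta_h(\mathbf X_*)\mid\text{training data}\}.$$

Let $M(\mathbf x)$ be the gap between the two smallest of $\rho_1(\mathbf x),\dots,\rho_K(\mathbf x)$. The margin condition is:

- **(M)** For some constant $L$, $\Pr\{M(\mathbf X_*)\le t\}\le Lt$ for all $t>0$.

**Theorem 2.** *Assume (A1)–(A3) and (A5).*

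1. *If $r\le r_0$, then with probability at least $1-Cpe^{-c\tau}$,*
$$R_h\le\Pr\{M(\mathbf X_*)\le C(1+qh)r\}.\tag{5}$$
*Under (M), this gives $R_h\le Cqhr$, where $r_0$ and $C$ now also depend on $L$.*
2. *Under (M), if $\tau\gg\log p$ and $(1+qh)r\to0$, then $R_h\to0$ in probability.*

The prediction theorems of [11] use (2) with $\Lambda=8\epsilon/(m_0w)$, so that $r\le C\epsilon$ and $\tau\ge cn\epsilon^2/v^2$. Under (M) we thus obtain $Cqh\epsilon$ in place of the published $Cqh\epsilon^{4/5}$. Tuning as in part 2 exists whenever $(1+qh)^2\log p=o(n)$, which lowers the published exponent $5/2$ to $2$.

Condition (M) is not assumed in [11], but Example 1 in Appendix B shows that it cannot simply be dropped. Without it, the published exponent still holds for most priors.

**Proposition 1.** *Fix $h$, $r$ and the conditional laws of $\mathbf X$ given $Y$. Among prior vectors satisfying (A3), the right side of (5) exceeds $(1+qh)r^{4/5}$ only on a set of $(K-1)$-dimensional Lebesgue measure at most $Cr^{1/5}$.*

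Finally, suppose that the errors are independent and normal. The Bayes rule $\delta_B$ is then $\delta_h$ with $f_h(z)$ replaced by $z^2$. Define $R_B$ like $R_h$, with $\delta_B$ in place of $\delta_h$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and set

$$\gamma=\min\Big\{1,\ \min_{k\ne l}\big(\|\boldsymbol\mu_k-\boldsymbol\mu_l\|+|\pi_k-\pi_l|\big)\Big\},$$

where the norm is Euclidean. Thus $\gamma>0$ unless two classes have both the same mean and the same prior.

**Theorem 3.** *Assume (A1)–(A3) and $\gamma>0$. Within each class, let the $\varepsilon_j\sim N(0,\sigma_j^2)$ be independent.*

1. *If $r\le r_0$, then with probability at least $1-Cpe^{-c\tau}$,*
$$R_B\le C(qr^2/\gamma^2)^{1/4}+2q\{1-\Phi(h/2-C)\}.\tag{6}$$
2. *If $\tau\gg\log p$, $qr^2/\gamma^2\to0$, $h\to\infty$ and $h\gg\sqrt{\log q}$, then $R_B\to0$ in probability.*

The proof in [11] tacitly bounds the distances between class means away from zero, which implies $\gamma\ge c$. Since $2\{1-\Phi(y+2)\}\le\phi(y)/y$ for $y>0$, inequality (6) then gives the published bound

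$$C(q\epsilon^2)^{1/4}+q\,\frac{\phi(ch-C)}{ch-C}\qquad(ch>C).$$

For $\gamma\ge c$, tuning as in part 2 exists under the published condition $q\log p=o(n)$. Example 2 in Appendix B shows that neither the dependence on $\gamma$ nor the restriction on $qr^2$ can be omitted.

## 4. Discussion

The proof separates the roles of the two estimation parameters. For selection, $\Lambda$ must dominate the random fluctuation of the centroids, but it need not dominate their common bias. By (3), even a sufficiently large constant $H$ is enough. The bias matters for prediction, where it contributes the term $1/H$ to $r$. The fourth moment is used only to estimate the variances. In particular, (5) rests on an estimate that is uniform in the new observation and uses none of its moments. We have not tried to optimize the constants or the exponent in (6).

## Appendix A: Proof of theoretical results

### A.1. Necessary lemmas

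**Lemma 1.** *Let $(Y_i,Z_i)$, $i=1,\dots,n$, be i.i.d. Suppose that, given $Y_i=k$, $Z_i$ has mean $\xi$ and variance at most $s^2$. Let $H\ge4s$ and $0<t\le s$. There is a number $b$ with $|b|\le2s^2/H$, determined by $H$ and the conditional law of $Z_i-\xi$, such that every minimizer of $\sum_{i\in\mathcal C_k}f_H(Z_i-\alpha)$ lies within $t$ of $\xi+b$, except with probability at most*

$$2\exp\Big\{-\frac{n\pi_k}{4}\min\Big(\frac{t^2}{16s^2},\frac tH\Big)\Big\}.$$

*Proof.* By translation, take $\xi=0$. Consider the Lipschitz function $g(\alpha)=\mathrm E\{\psi_H(Z_1-\alpha)\mid Y_1=k\}$. Since $|\psi_H(z)-z|\le z^2/H$, we have $|g(0)|\le s^2/H$. By Chebyshev's inequality, for almost every $|\alpha|\le H/2$,

$$-g'(\alpha)=\Pr(|Z_1-\alpha|<H\mid Y_1=k)\ge1-4s^2/H^2\ge1/2 .$$

Hence $g$ has a unique zero $b$ in $[-H/2,H/2]$. It satisfies $|b|\le2s^2/H\le s/2$ and $g(b+t)\le-t/2$.

Put $W_i=\mathbf 1\{Y_i=k\}\,\psi_H(Z_i-b-t)$. These variables are i.i.d., with

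$$|W_i|\le H,\qquad \mathrm EW_i\le-\pi_kt/2,\qquad \mathrm EW_i^2\le\pi_k\{s^2+(b+t)^2\}\le4\pi_ks^2 .$$

A minimizer is a zero of the nonincreasing function $\alpha\mapsto\sum_{i\in\mathcal C_k}\psi_H(Z_i-\alpha)$. So if some minimizer exceeds $b+t$, then $\sum_iW_i\ge0$. Take $a=\min\{t/(16s^2),1/H\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\Pr\Big(\sum_iW_i\ge0\Big)\le(\mathrm Ee^{aW_1})^n\le\big(1-a\pi_kt/2+4a^2\pi_ks^2\big)^n\le e^{-n\pi_kat/4}.$$

Replacing $Z_i$ by $-Z_i$ gives the other tail. □

**Lemma 2.** *Assume (A1)–(A3), (A5) and $r\le r_0$. There are numbers $b_j$ with $|b_j|\le C/H$ and an event $\mathcal E$ of probability at least $1-Cpe^{-c\tau}$ on which, for all $j$ and $k$:*

- *(a) $|\hat\pi_k-\pi_k|+|\tilde S_j-\sigma_j|\le Cr$, $\ \hat\pi_k\ge c_1/2$, and $\sigma_j/2\le\tilde S_j\le2\sigma_j$;*
- *(b) $|\hat\mu_{jk}-\mu_{jk}-b_j|\le C\lambda$, and hence $|\hat\mu_{jk}-\mu_{jk}|\le Cr$;*
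- *(c) $\hat{\mathcal D}\subset\mathcal D$.*

*Proof.* Within each class, $X_j$ and $X_j^2$ have standard deviation at most $s=\max(U,\kappa+2\zeta U)$. For small $r_0$, Lemma 1 applies to both with $t=u\sqrt{c_1}\,\lambda/6$. Hoeffding's inequality [4] gives $\Pr(|\hat\pi_k-\pi_k|>\lambda)\le2e^{-2n\lambda^2}$. By a union bound, on an event $\mathcal E$ of the stated probability,

$$|\tilde X_{jk}-\mu_{jk}-b_j|\le t,\qquad|\tilde Q_{jk}-\mu_{jk}^2-\sigma_j^2|\le Cr,\qquad|\hat\pi_k-\pi_k|\le\lambda\tag{7}$$

for all $j,k$. The bias $b_j$ does not depend on $k$, because the law of $\varepsilon_j$ does not.

By (7), each $\tilde Q_{jk}-\tilde X_{jk}^2$ is within $Cr$ of $\sigma_j^2$. So is their convex combination $\tilde S_j^2$, which gives (a) for small $r_0$. Both $\hat\pi_k$ and $1-\hat\pi_k$ are then at least $c_1/2$, and so

$$2t\le\theta_{jk}=\lambda\tilde S_j\sqrt{(1-\hat\pi_k)/\hat\pi_k}\le C\lambda .$$

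Since $|\hat\mu_{jk}-\tilde X_{jk}|\le\theta_{jk}$, the upper bound gives (b). If $j\notin\mathcal D$, then (7) puts all the $\tilde X_{jk}$, and hence $\tilde X_j$, in one interval of length $2t$. The lower bound now gives $\hat\mu_{jk}=\tilde X_j$ for every $k$, which is (c). □

### A.2. Proof of Theorem 1

On $\mathcal E$ we have $\hat{\mathcal D}\subset\mathcal D$. For $j\in\mathcal D$, choose $k,l$ with $\mu_{jk}\ne\mu_{jl}$. The bias in Lemma 2(b) cancels, so

$$|\hat\mu_{jk}-\hat\mu_{jl}|\ge N_0-2C\lambda>0$$

when $\lambda\le cN_0$. This proves (3).

The remaining claims are substitutions. In the setting of (4) we have $v\ge u$, $1/H\le\epsilon/u^2\le1/(Cu)$, and $\lambda\le N_0/(C\sqrt{C_0}\,w)$ with $N_0\le2\zeta$. Thus (3) applies when $C$ is large. The lower bound on $\Lambda$ gives $\lambda\ge c\epsilon$, so $\tau\ge cn\epsilon^2/v^2$, proving (4). In part 2, we have $r\to0$, $\lambda/N_0\to0$ and $\tau=\min(\Lambda^2,\Lambda\sqrt n/H)\gg\log p$. □

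### A.3. Proof of Theorems 2 and 3

In both theorems, part 2 follows directly from part 1. Fix training data in $\mathcal E$. By Lemma 2(c), coordinates outside $\mathcal D$ cancel from every comparison of classes, so we discard them.

*Proof of Theorem 2.* The idea is to compare two classes before perturbing the parameters. For fixed $x$, let

$$F(\alpha,\beta,s)=f_h(z)-f_h(z'),\qquad z=\frac{x-\alpha}s,\quad z'=\frac{x-\beta}s .$$

Clearly $|\partial_\alpha F|,|\partial_\beta F|\le2h/s$. The function $z\psi_h(z)=\min(z^2,h|z|)$ is $2h$-Lipschitz, so

$$|\partial_sF|=\frac2s\,|z\psi_h(z)-z'\psi_h(z')|\le\frac{4h|\alpha-\beta|}{s^2}.$$

None of these bounds depends on $x$. Write $T_{kl}=\rho_l-\rho_k$ and $\hat T_{kl}=\hat\rho_l-\hat\rho_k$. The mean value theorem and Lemma 2 give

$$\sup_{\mathbf x}|\hat T_{kl}(\mathbf x)-T_{kl}(\mathbf x)|\le C(1+qh)r .$$

If $\delta_h(\mathbf x)=k\ne l=\hat\delta_h(\mathbf x)$, then $\hat T_{kl}(\mathbf x)\le0$. Hence $M(\mathbf x)\le T_{kl}(\mathbf x)\le C(1+qh)r$, which proves (5).

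Under (M), it follows that $R_h\le C(1+qh)r$. It remains to replace $1+qh$ by $qh$ when $R_h>0$. As $f_h$ is $2h$-Lipschitz, each $T_{kl}$, and hence $M$, varies by at most $Cqh$ over all $\mathbf x$. If $R_h>0$, then (5) forces $M\le C(r+qh)$ everywhere, and (M) gives $1\le LC(r+qh)$. For small $r_0$ this yields $qh\ge c$, so $1+qh\le Cqh$. □

*Proof of Proposition 1.* Fix $\mathbf x$ and all priors other than $\pi_k$ and $\pi_l$. As a function of $\pi_k$, $T_{kl}(\mathbf x)$ has derivative $2/\pi_k+2/\pi_l\ge4$. Summing over pairs, the priors for which $M(\mathbf x)\le t$ have measure at most $Ct$. For every prior, the law of $\mathbf X_*$ is bounded by the sum of the $K$ conditional laws. Fubini's theorem therefore gives

$$\int\Pr\{M(\mathbf X_*)\le t\}\,d\boldsymbol\pi\le Ct.$$

Take $t=C(1+qh)r$ and apply Markov's inequality. □

*Proof of Theorem 3.* Assumption (A5) holds with $\kappa=\sqrt3\,U^2$. We may assume $\eta=\sqrt q\,r\le1$, since (6) is otherwise trivial. Let $\check\delta$ be the rule (1) with $f_h(z)$ replaced by $z^2$. By Lemma 2, every argument of $f_h$ at $\mathbf X_*$ has absolute value at most $2|\varepsilon_{*j}|/\sigma_j+C$. Thus $\hat\delta_h(\mathbf X_*)\ne\check\delta(\mathbf X_*)$ with probability at most $2q\{1-\Phi(h/2-C)\}$.

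It remains to compare $\check\delta$ with $\delta_B$. On $\{\delta_B=k\}$, the density of $\mathbf X_*$ is at most $K$ times its density in class $k$. It therefore suffices to bound $\Pr(\delta_B=k,\check\delta=l\mid Y_*=k)$ for each $k\ne l$.

Given $Y_*=k$, write $X_{*j}=\mu_{jk}+\sigma_jZ_j$ with $\mathbf Z\sim N(0,I_q)$. Define

$$d_j=\frac{\mu_{jl}-\mu_{jk}}{\sigma_j},\qquad a_j=\frac{\sigma_j(\hat\mu_{jl}-\hat\mu_{jk})}{\tilde S_j^2},\qquad e_j=\frac{\hat\mu_{jl}+\hat\mu_{jk}-2\mu_{jk}}{\sigma_j}.$$

For $\delta_B$ and $\check\delta$ respectively, the score of class $l$ minus that of class $k$ is

$$T=\mathbf d^{\mathsf T}(\mathbf d-2\mathbf Z)+2\log\frac{\pi_k}{\pi_l},\qquad 
\check T=\mathbf a^{\mathsf T}(\mathbf e-2\mathbf Z)+2\log\frac{\hat\pi_k}{\hat\pi_l}.$$

Lemma 2 gives $\|\mathbf a-\mathbf d\|+\|\mathbf e-\mathbf d\|\le C\eta$, so $\mathrm E|\check T-T|\le C\eta(1+\|\mathbf d\|)$.

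The variable $T$ is normal with mean $m=\|\mathbf d\|^2+2\log(\pi_k/\pi_l)$ and standard deviation $\nu=2\|\mathbf d\|$. Its density at $x$ is at most $\min(1/\nu,1/|x-m|)$. Hence

$$\Pr(|T|\le t)\le\frac{4t}{\max(\nu,|m|)}\le\frac{Ct}{\gamma(1+\|\mathbf d\|)}.$$

The first inequality also holds when $\nu=0$. For the second, use $\nu\ge1+\|\mathbf d\|$ if $\|\mathbf d\|\ge1$, and $\nu+|m|\ge\|\mathbf d\|+2|\log(\pi_k/\pi_l)|\ge c\gamma$ otherwise.

The event $\{\delta_B=k,\check\delta=l\}$ implies $T\ge0\ge\check T$. With $t=(1+\|\mathbf d\|)\sqrt{\gamma\eta}$, Markov's inequality gives

$$\Pr(T\ge0\ge\check T)\le\Pr(|T|\le t)+\frac{\mathrm E|\check T-T|}t\le C\sqrt{\eta/\gamma}.$$

This is the first term of (6). □

## Appendix B: Counterexamples to the printed prediction statements

Both examples have $K=2$ and $\boldsymbol\varepsilon\sim N(0,I_p)$, and satisfy assumptions (A1)–(A5) of [11]. Both use the published tuning (2) with $\epsilon=n^{-1/4}$, fixed $v$ and $w$, and $\Lambda=8\epsilon/(m_0w)$. In each, $r\to0$ and $\Pr(\mathcal E)\to1$.

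**Example 1 (Theorem 2 of [11]).** Let $p=2$, $\boldsymbol\mu_1=(1,1)$, $\boldsymbol\mu_2=(0,0)$ and $\pi_1=1/2+1/n$. Fix $h>0$ and put

$$A=\{\mathbf x:x_1\ge h+2,\ x_2\le-h-2\}.$$

On $A\cup(-A)$, all the losses are in their linear range and the two coordinates cancel. Thus $T_{12}=2\log(\pi_1/\pi_2)>0$ and $\delta_h=1$ there.

On $\mathcal E$, for large $n$, the estimated losses are also in their linear range. So $\hat T_{12}$ equals $B+2\log(n_1/n_2)$ on $A$ and $-B+2\log(n_1/n_2)$ on $-A$, where

$$B=\frac{2(\hat\mu_{11}-\hat\mu_{12})}{\tilde S_1}-\frac{2(\hat\mu_{21}-\hat\mu_{22})}{\tilde S_2}.$$

If $n_1<n_2$, at least one of these two values is negative, and $\hat\delta_h=2$ on all of $A$ or on all of $-A$. Both sets have probability bounded away from zero, and $\Pr(n_1<n_2)\to1/2$. Hence $R_h$ exceeds a positive constant with probability at least $1/2-o(1)$. This contradicts both the published bound $Cqh\epsilon^{4/5}$ and the claim that $R_h\to0$.

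With our tie convention, the same argument applies to the fixed model $\pi_1=1/2$. The step that fails in [11] is the bound for the event $\mathcal B'_{1,k}$, which infers that one summand is small from the fact that the sum is small.

**Example 2 (Theorem 3 of [11]).** Let $\pi_1=1/2$, $\boldsymbol\mu_1=\mathbf 0$, $\boldsymbol\mu_2=16\epsilon(1,\dots,1)$, $q=p\le n$ and $h=n$. Fix $w$ small enough that $\lambda\ge64\epsilon$. On $\mathcal E$, (7) gives

$$|\tilde X_{jk}-\tilde X_j|\le16\epsilon+2t\le\lambda/4+\lambda/3,$$

while $\theta_{jk}=(1+o(1))\lambda$ uniformly. Every variable is discarded, so $\hat\delta_h$ is constant and $R_B=1/2$.

For $p=2$, the published bound would tend to zero if its constant were independent of $\gamma$. For $p=\lceil\sqrt n\rceil$, we have $\gamma=1$ and $q\log p/n\to0$. The printed tuning conditions $1\ll H\ll\sqrt{n/\log p}$, $\sqrt{\log p}\ll\Lambda\ll\sqrt n$ and $h\gg\sqrt{\log q}$ also hold. The asymptotic claim is therefore true for suitable tuning in these ranges, as Theorem 3 shows, but not for all of it.
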